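# Exact rates in the Wasserstein Central Limit Theorem for discrete measures via transport on a torus

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the Wasserstein distance $W_p$, $p\ge1$, in the Central Limit Theorem at scales below $n^{-1/2}$, with no smoothness assumption on the summands. For every finitely supported law, in any dimension, we show that the distance splits into a moment term and a transport cost on a flat torus. This gives its exact order for all $p$ and an asymptotic equivalent for $p=2$, without any Diophantine condition. For general laws we prove a bound which contains the known rates, a lower bound of the same form and, in dimension one, an explicit equivalent of $W_2$. As an application, we obtain a limit law for the distance when a lattice walk is projected on a random subspace.

## 1 Introduction

Consider i.i.d. centered random vectors $X,X_1,X_2,\dots$ in $\mathbb R^d$ with identity covariance. Let $\nu_n$ be the law of $S_n=n^{-1/2}\sum_{i\le n}X_i$ and $\gamma$ the standard Gaussian measure. After a change of parameter, Theorem 8 of Bonis [6] states that, for $1-2/p\le a\le 1$,

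$$\mathbb E|X|^{2+ap}<\infty\quad\Longrightarrow\quad W_p(\nu_n,\gamma)=O(n^{-a/2}),\tag{1}$$

provided that $p=2$, or that $d=1$ and $p\ge2$. Bonis [7] later removed the restriction on the dimension, and Fang, Su, Wang and Wang [13] have sharpened the dependence on $d$. On the line, the case $a=1$ is treated by Rio [19] and Bobkov [3].

These are worst-case bounds. For a given law on the line, Rio [20] identified the limit of $\sqrt n\,W_p$ for $1<p\le2$. It vanishes when the law is non-lattice with zero third moment. Faster rates are known under Cramér's condition [3] or a Poincaré inequality [14], both of which exclude discrete laws. Bonis [8] gave asymptotic upper bounds in $\mathbb R^d$ and left open the optimal rate for discrete non-lattice laws.

The closest results for such laws are one-dimensional and concern distribution functions. Bobkov [4] related the Kolmogorov distance to Diophantine properties of the atoms, up to logarithmic factors. Dolgopyat and Fernando [11] found a limit law, expressed through random lattices, for the error of the Edgeworth expansion when the atoms are random.

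In this work we settle the question of [8] for all finitely supported laws. Such an $X$ is the projection of a lattice-valued vector in some $\mathbb R^{d+\ell}$. Let $\Theta_p(n)$ be the distance from equilibrium, at time $n$, of a Brownian motion that moves on the associated torus in the $\ell$ hidden directions only. If the moments of $X$ and $\gamma$ first differ at order $k$, by a tensor $\kappa$, our main result, Theorem 3, gives

$$W_2(\nu_n,\gamma)^2\sim\frac{|\kappa|^2}{k\cdot k!}\,n^{2-k}+\frac{\Theta_2(n)^2}{n},\qquad W_p(\nu_n,\gamma)\asymp n^{1-k/2}+\frac{\Theta_p(n)}{\sqrt n}.$$

Two further results apply to laws with arbitrary support. Theorem 2 extends (1) to all $p\ge1$ and to exponents $a>1$, with an arithmetic term that also appears in a lower bound. Theorem 4 gives an equivalent of $W_2$ in closed form when $d=1$. Finally, we apply these results to badly approximable atoms and to random projections. The dimension and the law are fixed throughout, and we do not track the dependence of the constants on them.

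## 2 Notations

We write $|\cdot|$ for the Euclidean and Hilbert–Schmidt norms and $\|\cdot\|_p$ for the $L^p$ norm. In any dimension, $Z$ is a standard Gaussian vector, with law $\gamma$ and density $\varphi$. The centered Gaussian density with covariance $\Sigma$ is $\varphi_\Sigma$. The distance $W_p$ is taken in a Euclidean space or on a flat torus.

We assume that $X$ is not Gaussian and let $f(t)=\mathbb Ee^{it\cdot X}$. Let $k$ be the first integer such that $\mathbb E|X|^k=\infty$ or $\mathbb EX^{\otimes k}\neq\mathbb EZ^{\otimes k}$. Since $\gamma$ is determined by its moments, $3\le k<\infty$. When $\mathbb E|X|^k<\infty$, we set

$$\kappa=\mathbb EX^{\otimes k}-\mathbb EZ^{\otimes k}\ne0,\qquad\tau=n^{1-k/2}.$$

A lattice $\Gamma$ has covolume $|\Gamma|$ and dual $\Gamma^*=\{u:u\cdot\lambda\in2\pi\mathbb Z\text{ for all }\lambda\in\Gamma\}$. Haar measures have mass one. For $z\in\mathbb C^d$ we put $z^2=\sum z_j^2$. The constants $c,C>0$ never depend on $n$, and inequalities are meant for $n$ large.

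## 3 The approach

We will often bound the distance between two measures by writing their difference as a divergence. The following lemma is a version of an inequality of Peyre [18] and Ledoux [15]. Fourier bounds such as (2) are used in [5, 9].

**Lemma 1.** *Let $\mathsf m$ be the Gaussian measure or the Haar measure of a flat torus. Let $h_0\ge1/2$ and $h_1$ be probability densities with respect to $\mathsf m$ such that, in the sense of distributions,*

$$(h_1-h_0)\mathsf m=\operatorname{div}(J\mathsf m)+r\mathsf m,$$

*with $r=0$ in the case of the torus. Then*

$$W_p(h_0\mathsf m,h_1\mathsf m)\le C\big(\|J\|_{L^p(\mathsf m)}+\|(1+|y|)r\|_{L^p(\mathsf m)}\big),$$

*where $C$ depends only on $p$ and the dimension. In particular, a probability measure $\mu$ on $\mathbb R^D/\Gamma$ with summable Fourier coefficients $c_u$ satisfies*

$$W_p(\mu,\mathrm{Haar})\le C\sum_{u\in\Gamma^*\setminus\{0\}}\frac{|c_u|}{|u|}.\tag{2}$$

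### 3.1 General measures

Since $y\mapsto e^{iu\cdot y}$ is $|u|$-Lipschitz,

$$\big|f(u/\sqrt n)^n-e^{-|u|^2/2}\big|\le|u|\,W_p(\nu_n,\gamma).\tag{3}$$

Bounded frequencies $u$ detect the moments of $X$, while large ones detect its arithmetic structure. We measure the latter by

$$A_n(L)=\frac1{\sqrt n}\sup_{|t|\ge1}\frac{|f(t)|^{n/L}}{|t|}.$$

To reverse (3), we integrate the score along the Ornstein–Uhlenbeck flow, as in [17, 16, 6]. We estimate the score by Cramér's exponential tilting in place of Stein's method. Logarithmic losses are avoided because the peaks of $|f|^n$ must be far apart, an idea taken from Littlewood–Offord theory [21].

**Theorem 2.** *Let $p\ge1$ and $0<a\le k-2$, with $2+ap\ge p$. If $\mathbb E|X|^{2+ap}<\infty$, then*

$$W_p(\nu_n,\gamma)\le C\big(n^{-a/2}+A_n(200d)\big).$$

*If moreover $a=k-2$, then $W_p(\nu_n,\gamma)\ge c\big(n^{-a/2}+A_n(1)\big)$.*

As $k\ge3$ and $A_n(L)\le n^{-1/2}$, this contains (1) in every dimension. Under Cramér's condition $A_n(L)$ is exponentially small. In general a gap remains between $A_n(1)$ and $A_n(200d)$, and we now close it for finite supports.

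### 3.2 Finitely supported measures

Let $D=d+\ell$ with $\ell\ge0$, and write points of $\mathbb R^D$ as $v=(v',v'')\in\mathbb R^d\times\mathbb R^\ell$. A *lattice lift* of $X$ is a finitely supported centered vector $V$ in $\mathbb R^D$, with identity covariance, such that $V'=X$ and the differences of the values of $V$ generate a lattice $\Gamma$.

Every finitely supported $X$ has a lattice lift. If $X$ takes $D+1$ values, complete its coordinates into an orthonormal basis of the centered functions of $X$. The resulting vector takes $D+1$ affinely independent values.

The normalized sum of $n$ copies of $V$ is close to a Gaussian density sampled on a translate of $\Gamma/\sqrt n$. Spreading each of its atoms along $\{0\}\times\mathbb R^\ell$ leaves its projection $\nu_n$ unchanged. We will see that this spreading can be done so as to produce a periodic measure multiplied by a slowly varying weight. This leads us to define, for a standard Gaussian vector $G$ in $\mathbb R^\ell$,

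$$\Theta_p(T)=W_p\big(\text{law of }(0,\sqrt T\,G)\bmod\Gamma,\ \mathrm{Haar}\big),$$

the distance being taken on the fixed torus $\mathbb R^D/\Gamma$.

Let $\gamma_{n,N}$ be the normalized positive part of the formal Edgeworth expansion of the density of $S_n$, taken up to the term in $n^{-N/2}$. We can now state our main result.

**Theorem 3.** *Let $X$ be finitely supported, let $V$ be any lattice lift of $X$, and let $p\ge1$. Then $cn^{-\ell/2d}\le\Theta_p(n)\le C$ and, for every sufficiently large $N$,*

$$W_p(\nu_n,\gamma_{n,N})\sim\frac{\Theta_p(n)}{\sqrt n}.\tag{4}$$

*Furthermore,*

$$W_p(\nu_n,\gamma)=(1+o(1))\frac{\Theta_p(n)}{\sqrt n}+O(n^{1-k/2}),\qquad W_p(\nu_n,\gamma)\asymp n^{1-k/2}+\frac{\Theta_p(n)}{\sqrt n},\tag{5}$$

*and*

$$W_2(\nu_n,\gamma)^2\sim\frac{|\kappa|^2}{k\cdot k!}\,n^{2-k}+\frac{\Theta_2(n)^2}{n}.\tag{6}$$

If $X$ is itself lattice-valued, we can take $\ell=0$, and $\Theta_p^p$ is the mean of $|y|^p$ over the Voronoi cell. For $d=1$ and span $h$, (6) then gives $nW_2^2\to(\mathbb EX^3)^2/18+h^2/12$, which is Rio's limit [20]. For $p\neq2$, (5) always gives the order of $W_p(\nu_n,\gamma)$, but it gives an equivalent only when the torus term dominates.

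## 4 Quadratic cost in dimension one

On the line, $W_2^2$ is close to a weighted $L^2$ distance between distribution functions, which Plancherel's formula computes. No assumption on the support is needed.

**Theorem 4.** *Let $d=1$ and $\mathbb E|X|^{2k-2}<\infty$. Let $\delta>0$ be such that $|f(t)|<1$ for $0<|t|\le\delta$. Then*

$$W_2(\nu_n,\gamma)^2\sim\frac{\kappa^2}{k\cdot k!}\,n^{2-k}+\frac1{\sqrt{\pi n}}\int_{|t|>\delta}\frac{|f(t)|^{2n}}{t^2}\,dt.$$

This covers lattice, discrete non-lattice and singular laws alike, including those for which the limit found in [20] is zero.

## 5 Applications

### 5.1 Badly approximable atoms

Let $V$ be a lattice lift with $\ell\ge1$, and suppose that

$$|u''|\ge c|u|^{-d/\ell}\quad\text{for all }u\in\Gamma^*\setminus\{0\}.\tag{7}$$

The modulus of the characteristic function of $V$ is $\Gamma^*$-periodic and equals one only on $\Gamma^*$, where its maxima are nondegenerate. Hence, for $|t|\ge1$,

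$$1-|f(t)|\ge c\operatorname{dist}\big((t,0),\Gamma^*\big)^2\ge c|t|^{-2d/\ell}.$$

Maximizing over $t$ gives $A_n(200d)\le Cn^{-D/2d}$. The upper bound of Theorem 2 and the lower bound of Theorem 3 therefore match.

**Corollary 5.** *Under (7), $W_p(\nu_n,\gamma)\asymp n^{1-k/2}+n^{-D/2d}$ for every $p\ge1$.*

For instance, let $X=(\epsilon_1+\alpha\epsilon_2)/\sqrt{1+\alpha^2}$, where $\epsilon_1,\epsilon_2$ are independent signs and $\alpha$ is badly approximable. A rotation of $(\epsilon_1,\epsilon_2)$ is a lift satisfying (7), so $W_p\asymp1/n$ for all $p$. For this law, Corollary 7.2 and inequality (4.1) of Bobkov [4] give $W_1=O(\log n/n)$.

### 5.2 Random projections of a lattice walk

Let $1\le d<D$. For a lattice $\mathcal L\subset\mathbb R^D$ of covolume one, let

$$\mathcal F_p(\mathcal L)=\inf\big\{\|U\|_p:\ (U,G)\text{ is uniform modulo }\mathcal L\big\},$$

where $U$ ranges over the $\mathbb R^d$-valued vectors coupled with $G$.

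**Proposition 6.** *Let $V$ be a finitely supported centered vector in $\mathbb R^D$ with identity covariance, whose differences generate a lattice $\Gamma$. Suppose its moments are Gaussian up to an order $j>1+D/d$. Let $O$ be uniform on $SO(D)$, and let $\nu_n^O$ be the measure $\nu_n$ associated with $X=(OV)'$ for fixed $O$. Then, for $p\ge1$,*

$$n^{D/2d}\,W_p(\nu_n^O,\gamma)\longrightarrow|\Gamma|^{1/d}\mathcal F_p(\mathcal L)\quad\text{in law},$$

*where $\mathcal L$ follows the invariant probability on $SL_D(\mathbb R)/SL_D(\mathbb Z)$. The limit is almost surely positive and finite, and it is not constant.*

For example, the projection of the uniform law on $\{-1,1\}^3$ onto a random plane converges at the rate $n^{-3/4}$, with a random prefactor. The use of the space of lattices here follows [11].

## 6 Proofs

### 6.1 Proof of Lemma 1

Suppose first that $r=0$. The densities $h_s=(1-s)h_0+sh_1\ge(1-s)/2$ solve the continuity equation with velocity $-J/h_s$. The norm of this velocity in $L^p(h_s\mathsf m)$ is at most $(2/(1-s))^{1-1/p}\|J\|_p$, which is integrable in $s$. We conclude by [1, Theorem 8.3.1], or by Kantorovich duality if $p=1$. Taking $J=-i\sum_{u\neq0}c_u|u|^{-2}ue^{iu\cdot y}$ gives (2).

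In the Gaussian case $r$ has mean zero. Thus $r\gamma=\operatorname{div}(J'\gamma)$ with $J'=-\int_0^\infty\nabla P_tr\,dt$, where $P_t$ is the Ornstein–Uhlenbeck semigroup. We have

$$\nabla P_tr(y)=(e^{2t}-1)^{-1/2}\,\mathbb E\big[Z\,r(e^{-t}y+\sqrt{1-e^{-2t}}Z)\big].$$

Apply Jensen's inequality, integrate against $\gamma(dy)$, and condition on the argument of $r$. This gives $\|\nabla P_tr\|_p\le C(e^{2t}-1)^{-1/2}\|(1+|y|)r\|_p$, which is integrable in $t$. □

### 6.2 Proof of Theorem 2

For the lower bound, fix $u$ with $\langle\kappa,u^{\otimes k}\rangle\ne0$. By Taylor's formula the left side of (3) is of order $\tau$, so $W_p\ge c\tau$. Taking $u=\sqrt n\,t$ in (3) gives $A_n(1)\le W_p+e^{-n/2}$.

We turn to the upper bound. Put $\xi_i=X_i/\sqrt n$, $\eta_i=\xi_i1_{|\xi_i|\le1}$ and $Y=\sum\eta_i$. If $K$ counts the indices with $|\xi_i|>1$, then $|S_n-Y|^p\le K^{p-1}\sum|\xi_i|^p1_{|\xi_i|>1}$. Since $K$ is binomial with mean at most $d$, independence gives

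$$\|S_n-Y\|_p^p\le Cn\,\mathbb E\big[|\xi_1|^p1_{|\xi_1|>1}\big]\le Cn^{-ap/2}.\tag{8}$$

Choose $\delta_0\in(0,1)$ such that $1-|f(t)|^2\ge|t|^2/2$ for $|t|\le\delta_0$. Let $L=200d$ and

$$\varepsilon=\frac2{\delta_0}\big(n^{-a/2}+A_n(L)\big),\qquad R=(\log n)^{2/3},\qquad\Psi(u)=n\big(1-|f(u/\sqrt n)|^2\big).$$

Note that $\varepsilon e^{CR}\to0$, and that $e^{-cR^2}$ is smaller than any power of $1/n$. For $z=x+iu$, let $m(z)=\mathbb Ee^{z\cdot\eta_1}$ and $M(z)=m(z)^n$.

*Low frequencies.* The moments of $\xi_1$ of order less than $a+2$ are those of $Z/\sqrt n$. Truncation changes them by at most $\mathbb E|\xi_1|^{a+2}$, and this quantity also bounds the higher moments of $\eta_1$. Expanding the exponentials gives $n|m(z)-e^{z^2/2n}|\le Cn^{-a/2}e^{2|z|}$ for $|z|\le3R$. Hence

$$|M(z)e^{-z^2/2}-1|\le C\varepsilon e^{2|z|}=o(1),\qquad|z|\le3R.\tag{9}$$

*High frequencies.* We have

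$$m(x)^2-|m(z)|^2=\mathbb E\big[e^{x\cdot(\eta_1+\eta_2)}\big(1-\cos u\cdot(\eta_1-\eta_2)\big)\big].\tag{10}$$

Let $|x|\le R$, and restrict the expectation to the event $|\xi_1|,|\xi_2|\le1/R$. Since $n\mathbb P(|\xi_1|>1/R)\le CR^{a+2}n^{-a/2}\le1$, the right side is at least $e^{-2}(\Psi(u)-4)/n$. By (9), $m(x)^2\le2$. As $4e^2<30$, we get

$$|M(x+iu)|\le Ce^{|x|^2/2}e^{-\Psi(u)/30},\qquad|x|\le R,\ u\in\mathbb R^d.\tag{11}$$

*Separation of the peaks.* Let $\mathcal R=\{u:|u|^2>2\Psi(u)\}$. We claim that

$$\varepsilon|u|\ge e^{-\Psi(u)/L}\quad\text{on }\mathcal R.\tag{12}$$

For $u\in\mathcal R$, the point $t=u/\sqrt n$ satisfies $|t|>\delta_0$, so the left side is at least a power of $1/n$. If $|f(t)|^2<1/2$, the right side is exponentially small. Otherwise it is at most $|f(t)|^{n/L}$, and for $|t|\ge1$ the claim follows from the definition of $A_n$.

It remains to treat $\delta_0<|t|<1$. If $|f|<1$ on the closure of this annulus, the right side is again exponentially small. If $|f(t_0)|=1$ at one of its points, then $|f|=1$ at a multiple of $t_0$ with norm in $[1,2]$. In that case $A_n(L)\ge1/(2\sqrt n)$ and $\varepsilon|u|\ge1$. This proves (12).

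The function $\sqrt\Psi$ is subadditive, being proportional to $\|1-e^{iu\cdot(\xi_1-\xi_2)}\|_2$. For $j\ge1$, two points $u,v$ of $B_j=\{\Psi<j\}$ thus satisfy $\Psi(u-v)<4j$. By (12),

$$|u-v|\le\sqrt{8j}\quad\text{or}\quad|u-v|>e^{-4j/L}/\varepsilon.$$

Let $\varepsilon\le\sigma\le1$. A cube of side $1/\sigma$ is covered by $Ce^{4dj/L}$ sets of diameter $e^{-4j/L}/\varepsilon$. It therefore meets $B_j$ in volume at most $Cj^{d/2}e^{4dj/L}$. Moreover $1\le(\varepsilon/\sigma)^2(\sigma|u|)^2e^{2j/L}$ on $\mathcal R\cap B_j$. Summing over a tiling by such cubes and over the sets $\{j-1\le\Psi<j\}$, we obtain

$$\int_{\mathcal R}(1+\sigma|u|)e^{-\Psi(u)/30-\sigma^2|u|^2/2}du\le C\frac{\varepsilon^2}{\sigma^2}\sum_{j\ge1}j^{d/2}e^{(4d+2)j/L-j/30}\le C\frac{\varepsilon^2}{\sigma^2}.\tag{13}$$

*The density along the flow.* Let $\sigma^2=e^{2t}-1$ and $Y_t=e^{-t}(Y+\sigma Z)$, with $Z$ independent of $Y$. Let $h_t$ be the density of $Y_t$ with respect to $\gamma$. For any $x$, Fourier inversion along $z=x+iu$ gives

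$$h_t(y)-1=\frac{e^{dt}}{(2\pi)^{d/2}}\int\big(M(z)-e^{z^2/2}\big)\exp\Big(\frac{\sigma^2z^2}2-e^tz\cdot y+\frac{|y|^2}2\Big)du.$$

Differentiating in $y$ inserts a factor $y-e^tz$. We then choose $x=e^{-t}y$. This factor becomes $-ie^tu$, and the exponential has modulus $e^{-|x|^2/2-\sigma^2|u|^2/2}$.

We use (9) for $|u|\le R$ and (11) for $|u|>R$. Outside $\mathcal R$ we have $e^{-\Psi/30}\le e^{-|u|^2/60}$, and on $\mathcal R$ we use (13). For $|y|\le R$ and $\varepsilon\le\sigma\le1$, this yields

$$|h_t(y)-1|\le C\Big(\varepsilon e^{2|y|}+\frac{\varepsilon^2}{\sigma^2}\Big),\qquad|\nabla h_t(y)|\le C\Big(\varepsilon e^{2|y|}+\frac{\varepsilon^2}{\sigma^3}\Big).$$

In particular $1/2\le h_t\le3/2$ on this ball as soon as $\sigma\ge B\varepsilon$, for a large constant $B$.

*Integration.* The score $\rho_t=\nabla\log h_t$ satisfies $\rho_t(Y_t)=\mathbb E[Y_t-e^tZ/\sigma\mid Y_t]$. By (9), $\mathbb Ee^{x\cdot Y_t}\le2e^{|x|^2/2}$ for $|x|\le R$. So $\mathbb P(|Y_t|>R)\le\varepsilon^{2p}$, and $\|\rho_t(Y_t)\|_{2p}\le C/\sigma$ for $\sigma\le1$. Using Hölder's inequality outside the ball, we find

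$$\|\rho_t(Y_t)\|_p\le C\big(\varepsilon/\sigma+\varepsilon^2/\sigma^3\big),\qquad B\varepsilon\le\sigma\le1.$$

For later times, $\|\rho_{t+s}(Y_{t+s})\|_p\le e^{-s}\|\rho_t(Y_t)\|_p$. This follows from $\nabla P_s=e^{-s}P_s\nabla$ and the convexity of $(v,h)\mapsto|v|^ph^{1-p}$.

The law of $Y_t$ solves the continuity equation with velocity $-\rho_t$. Let $t_0$ correspond to $\sigma=B\varepsilon$. Since $dt\le\sigma\,d\sigma$, the distance from the law of $Y$ to $\gamma$ is at most

$$\|Y-Y_{t_0}\|_p+\int_{t_0}^\infty\|\rho_t(Y_t)\|_p\,dt\le C\varepsilon+C\int_{B\varepsilon}^1\Big(\varepsilon+\frac{\varepsilon^2}{\sigma^2}\Big)d\sigma\le C\varepsilon.$$

Together with (8), this proves the theorem. □

### 6.3 Proof of Theorem 3

Let $\Lambda=\Gamma/\sqrt n$. A quantity is *negligible* if it is $O(n^{-\beta})$, where $\beta$ can be made arbitrarily large by increasing $N$. For signed measures, we write $\mu\simeq\mu'$ if $\int(1+|y|)^sd|\mu-\mu'|$ is negligible for each $s$.

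For probability measures, $\mu\simeq\mu'$ implies that $W_p(\mu,\mu')$ is negligible [22, Theorem 6.15]. We may therefore use in $W_p$ any signed measure which is $\simeq$ to a probability measure. The triangle inequality and the convexity of $W_p^p$ then hold up to negligible terms.

A *perturbed Gaussian of size $n^{-b}$*, with $b>0$, is a function $(1+Q(\nabla))\varphi$, where $Q$ is a polynomial with no constant term, degree bounded in $n$, and coefficients $O(n^{-b})$. It has integral one and is positive for $|y|\le\log n$. It is thus $\simeq$ to its normalized positive part.

For a density $w$ on $\mathbb R^\ell$, let $\theta(w)$ be the distance on $\mathbb R^D/\Lambda$ between the image of $\delta_0\otimes w$ and Haar measure. Put $\theta=\theta(\varphi)=n^{-1/2}\Theta_p(n)$. Our first lemma says that this cost is stable.

**Lemma 7.** *We have $cn^{-D/2d}\le\theta\le Cn^{-1/2}$. If $w$ is a perturbed Gaussian of size $n^{-1/4}$, then $\theta(w)=(1+o(1))\theta$ up to a negligible term.*

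*Proof.* The upper bound comes from the diameter of the torus. Testing against characters gives

$$e^{-|u''|^2/2}\le\theta|u|,\qquad u\in\Lambda^*\setminus\{0\}.\tag{14}$$

Hence the convex body $\{|u'|\le1/(2\theta),\ |u''|\le1\}$ contains no nonzero point of $\Lambda^*$. Minkowski's theorem gives $\theta^{-d}\le Cn^{D/2}$. Also, any translate of this body scaled by $1/2$ contains at most one point of $\Lambda^*$. Therefore

$$\sum_{u\in\Lambda^*,\ |u''|\le\log n}e^{-\theta^2|u|^2/2}\le C(\log n)^\ell,\qquad\sum_{u\in\Lambda^*}e^{-\theta^2|u|^2/2}\le C\theta^{-\ell}.\tag{15}$$

Let $w_2$ be a perturbed Gaussian of size $n^{-1/8}$. The Fourier transform of its normalized positive part is bounded by $2e^{-|t|^2/2}1_{|t|\le\log n}$, plus a uniformly negligible term. Convolving on the torus with the law of $\theta Z$ costs at most $C\theta$. Applying (2), (14) and (15) to the convolved measure gives

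$$\theta(w_2)\le C\theta(\log n)^\ell.$$

Now let $w_0,w_1$ have size $n^{-1/4}$, and put $s=n^{-1/8}$. Then $w_1=(1-s)w_0+sw_2$, where $w_2=w_0+(w_1-w_0)/s$ has size $n^{-1/8}$. By convexity, up to a negligible term,

$$\theta(w_1)^p\le\theta(w_0)^p+Cn^{-1/8}(\log n)^{\ell p}\theta^p.$$

We apply this to $(w_0,w_1)=(\varphi,w)$ and to $(w_0,w_1)=(w,\varphi)$. □

The second lemma transfers a transport plan from the torus to the whole space.

**Lemma 8.** *Let $\eta>0$ be small and let $\Xi$ be a symmetric random vector in $\mathbb R^D$. Let $\vartheta$ be the distance $W_p$ on $\mathbb R^D/\eta\Gamma$ between the law of $\Xi$ and Haar measure. For $y_0\in\mathbb R^D$, put*

$$\omega=|\eta\Gamma|\sum_{\lambda\in\eta\Gamma}\operatorname{Law}(y_0+\lambda+\Xi).$$

*Then $\varphi\omega$ has mass $1+O(e^{-c/\eta^2})$ and, once normalized, satisfies*

$$W_p(\varphi\omega,\gamma)\le(1+C\eta)\vartheta+Ce^{-c/\eta^2}.$$

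*The constants depend only on $\Gamma$ and $p$.*

*Proof.* Poisson summation gives $|\eta\Gamma|\sum_\lambda\varphi(y+\lambda)=1+O(e^{-c/\eta^2})$ uniformly in $y$. This proves the first claim.

An optimal coupling on the torus provides a vector $\Delta$ such that $\Xi+\Delta$ is uniform modulo $\eta\Gamma$, with $|\Delta|\le C\eta$ and $\|\Delta\|_p=\vartheta$. Multiplying $(\Xi,\Delta)$ by an independent sign, we may assume that $\mathbb E\Delta=0$.

Move the mass of $\varphi\omega$ located at $y_0+\lambda+\Xi$ by $\Delta$. The cost, raised to the power $p$, is $(1+O(e^{-c/\eta^2}))\vartheta^p$. Let $\mathbb E_y$ denote expectation given $y_0+\Xi+\Delta\equiv y$ modulo $\eta\Gamma$. The resulting measure has Lebesgue density $\mathbb E_y\varphi(y-\Delta)=h(y)\varphi(y)$, where

$$h(y)=\mathbb E_ye^{y\cdot\Delta-|\Delta|^2/2}=1+y\cdot b(y)+O\big(\eta e^{|y|}\,\mathbb E_y|\Delta|\big),\qquad b(y)=\mathbb E_y\Delta.$$

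The field $b$ is periodic, with mean zero and $L^p(\mathrm{Haar})$ norm at most $\vartheta$. Let $A$ be uniform on $\eta$ times a fundamental parallelepiped of $\Gamma$, and set

$$B_j(y)=-\int_0^1\mathbb E[A\,b_j(y+sA)]\,ds.$$

Then $\operatorname{div}B_j=b_j$, and $B_j$ is periodic with $L^p$ norm at most $C\eta\vartheta$. For $J=\sum_jy_jB_j$ we have

$$\operatorname{div}(J\varphi)=\Big(y\cdot b+\sum_j(B_j)_j-y\cdot J\Big)\varphi.$$

Thus $(h-1)\gamma=\operatorname{div}(J\gamma)+r\gamma$ with $|J|+|r|\le e^{|y|}F(y)$, where $F$ is periodic with $L^p$ norm at most $C\eta\vartheta$. Summing over the cells shows that $\|(1+|y|)e^{|y|}F\|_{L^p(\gamma)}\le C\eta\vartheta$. Normalizing $h$ multiplies $J$ and $r$ by a bounded factor and adds a constant $O(e^{-c/\eta^2})$ to $r$. Lemma 1 concludes. □

*The local expansion.* Let $V_n=(S_n,S_n'')$ be the normalized sum of $n$ copies of $V$. It takes values in a coset $v_n+\Lambda$. Let $\mathcal P=1+\sum_{j=1}^Nn^{-j/2}P_j$ be the Edgeworth polynomial: $\mathcal P(-z)$ is the expansion of $e^{-z^2/2}\mathbb Ee^{z\cdot V_n}$ up to order $n^{-N/2}$. Each $P_j$ has degree at most $3j$ and no constant term. Put $q=\mathcal P(\nabla)\varphi$.

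The lattice local limit theorem [2, Theorem 22.1] states that, for every $N$,

$$\sup_{v\in v_n+\Lambda}(1+|v|^{N+2})\,\big|\mathbb P(V_n=v)-|\Lambda|q(v)\big|=o\big(n^{-(D+N)/2}\big).$$

Applying it at higher orders and discarding the extra terms, we get

$$\operatorname{Law}(V_n)\simeq|\Lambda|\sum_{v\in v_n+\Lambda}q(v)\delta_v.\tag{16}$$

The marginal $\bar q$ of $q$ on $\mathbb R^d$ is the Edgeworth expansion for $S_n$, so $\bar q\simeq\gamma_{n,N}$. From now on $\epsilon=n^{-1/4}$.

*Upper bound in (4).* Let $\Sigma=\operatorname{diag}((1-\epsilon)I_d,\epsilon I_\ell)$ and $\Xi=(0,\sqrt{1-2\epsilon}\,G)$. Define

$$q_2=\mathcal P(\nabla)\varphi_\Sigma,\qquad q_1=q_2*\varphi_{\epsilon I},\qquad\omega=|\Lambda|\sum_{v\in v_n+\Lambda}\operatorname{Law}(v+\Xi).$$

The three covariances add up to the identity, so $\mathbb Eq_1(v+\Xi)=q(v)$. By (16), the projection of $q_1\omega$ on $\mathbb R^d$ is $\simeq\nu_n$. The projection of $q_1(y)dy$ is $\bar q$.

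After the change of variables $\Sigma^{-1/2}$, the function $q_2$ is a perturbed Gaussian of size $n^{-1/8}$, because $n^{-j/2}\epsilon^{-3j/2}=n^{-j/8}$. So $q_2$ is $\simeq$ to a probability density. Now

$$q_1\omega=\int q_2(x)\,\varphi_{\epsilon I}(\cdot-x)\,\omega\;dx,\qquad q_1=\int q_2(x)\,\varphi_{\epsilon I}(\cdot-x)\,dx.$$

For each $x$, translate by $-x$, dilate by $\epsilon^{-1/2}$, and apply Lemma 8 with $\eta=(n\epsilon)^{-1/2}=n^{-3/8}$. By convexity, and since projections are contractions,

$$W_p(\nu_n,\gamma_{n,N})\le(1+o(1))\,\theta(\varphi_{(1-2\epsilon)I})+\text{negligible}.$$

Expanding to order $N$ in $\epsilon$ shows that $\varphi_{(1-2\epsilon)I}$ is $\simeq$ to a perturbed Gaussian of size $n^{-1/4}$. By Lemma 7, the right side is $(1+o(1))\theta$ for $N$ large.

*Lower bound in (4).* Let $\tilde S$ have law $\gamma_{n,N}$ and be optimally coupled with $S_n$. Let $G$ be independent of $(V_n,\tilde S)$. The points $(S_n,\sqrt\epsilon\,G)$ and $(\tilde S,\sqrt\epsilon\,G)$ are at distance $|S_n-\tilde S|$, and we consider them modulo $\Lambda$.

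The second has law $\simeq\bar q\otimes\varphi_{\epsilon I}$. Every nonzero $u\in\Lambda^*$ satisfies $\epsilon|u|^2\ge cn^{3/4}$. By Poisson summation, the image of this law on the torus is therefore Haar measure, up to a negligible error in total variation.

The first point is congruent to $v_n+(0,\sqrt\epsilon\,G-S_n'')$. By (16) and Poisson summation, the density $w$ of $\sqrt\epsilon\,G-S_n''$ is $\simeq$ to a function with Fourier transform

$$t\mapsto\sum_{u\in\Lambda^*}\zeta_u\,\hat q\big(u-(0,t)\big)\,e^{-\epsilon|t|^2/2},\qquad|\zeta_u|=1,\ \zeta_0=1.$$

The terms with $u\ne0$, and all their derivatives, are bounded by polynomials times $e^{-c\epsilon(|u|^2+|t|^2)}$. Their contribution is negligible. Hence $w\simeq\mathcal P(0,-\nabla)\varphi_{(1+\epsilon)I}$, which is $\simeq$ to a perturbed Gaussian of size $n^{-1/4}$.

By translation invariance, $\theta(w)\le W_p(\nu_n,\gamma_{n,N})+\text{negligible}$. Lemma 7 completes the proof of (4).

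*Proof of (5).* Define the Hermite polynomial $H$ by $H\varphi=\langle\kappa,(-\nabla)^{\otimes k}\rangle\varphi/k!$. For $N\ge k-2$, the density of $\gamma_{n,N}$ with respect to $\gamma$ is $1+\tau H+o(\tau)$ in every $L^s(\gamma)$, $s<\infty$. Lemma 1 gives $W_p(\gamma_{n,N},\gamma)=O(\tau)$, and the first part of (5) follows from (4). The second follows from the first, since $W_p(\nu_n,\gamma)\ge c\tau$ by Theorem 2.

*Proof of (6).* We represent the Edgeworth correction by a polynomial perturbation of $Z$, as in Davie [10]. Let $\chi=H/k$. Then

$$y\cdot\nabla\chi-\operatorname{div}\nabla\chi=H,\qquad\mathbb E|\nabla\chi(Z)|^2=\frac{|\kappa|^2}{k\cdot k!}=:c_\kappa.$$

Multiply $\nabla\chi$ by a smooth cutoff equal to one on $|y|\le\log n$ and supported in $|y|\le2\log n$, and call the result $b$. The map $y\mapsto y+\tau b(y)$ is a diffeomorphism. By a change of variables, it sends $\gamma$ to a measure with density

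$$1+\tau(y\cdot b-\operatorname{div}b)+O(\tau^2\log^Cn)$$

with respect to $\gamma$. Since $\|(b-\nabla\chi)(Z)\|_2\to0$, Lemma 1 shows that the law of $Z+\tau\nabla\chi(Z)$ is within $o(\tau)$ of $\gamma_{n,N}$. By (4), its distance $d_n$ to $\nu_n$ satisfies $d_n=(1+o(1))\theta+o(\tau)$.

The moments of $S_n$ and $Z$ agree below order $k$ and differ by $\tau\kappa$ at order $k$. So $\mathbb E\chi(S_n)-\mathbb E\chi(Z)=\tau c_\kappa$. For any coupling of $S_n$ and $Z$, Taylor's formula then gives

$$\mathbb E[(S_n-Z)\cdot\nabla\chi(Z)]=\tau c_\kappa+O\big((\log n)^k\,\mathbb E|S_n-Z|^2\big)+\text{negligible}.$$

Here the event $|S_n|\vee|Z|>\log n$ is handled by Hoeffding's inequality. Consequently, uniformly over couplings,

$$\mathbb E|S_n-Z-\tau\nabla\chi(Z)|^2=(1+o(1))\,\mathbb E|S_n-Z|^2-\tau^2c_\kappa+\text{negligible}.$$

Taking the infimum gives $(1+o(1))W_2(\nu_n,\gamma)^2=d_n^2+\tau^2c_\kappa+\text{negligible}$, which is (6). □

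### 6.4 Proof of Theorem 4

We keep $Y$, $m$, $M$, $\Psi$ and $R$ from Section 6.2, with $p=2$ and $a=k-2$. Put

$$Q_n=\int_{|u|>\delta\sqrt n}\frac{|f(u/\sqrt n)|^{2n}}{u^2}du,\qquad K_n=\frac{\kappa^2\tau^2}{k\cdot k!}+\frac{Q_n}{\sqrt\pi}.$$

Then $K_n$ is the claimed equivalent, and $c\tau^2\le K_n\le Cn^{-1/2}$. The first inequality in (8) gives $\|S_n-Y\|_2=o(\tau)$, so it is enough to treat $Y$.

Let $F$ and $\Phi$ be the distribution functions of $Y$ and $Z$, and let $g=F-\Phi$. Integration by parts and Plancherel's formula give, with $z=x+iu$,

$$I(x):=\int e^{2xy}g(y)^2dy=\frac1{2\pi}\int\frac{|M(z)-e^{z^2/2}|^2}{|z|^2}du.$$

*Estimating $I$ for $|x|\le2R$.* By dominated convergence, $n(\mathbb E\eta_1^j-\mathbb E(Z/\sqrt n)^j)$ equals $\kappa\tau+o(\tau)$ for $j=k$ and $o(\tau)$ for $1\le j<k$. Likewise $n\mathbb E|\eta_1|^{k+1}=o(\tau)$. The expansion leading to (9) thus becomes

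$$\frac{M(z)-e^{z^2/2}}z=\tau e^{z^2/2}\Big(\frac{\kappa z^{k-1}}{k!}+o(1)e^{2|z|}\Big),\qquad|z|\le3R.$$

We use this for $|u|\le R$. For the other frequencies, note that $\mathbb P(|\xi_1|>n^{-1/8})\le Cn^{-3/2}$, because $\mathbb EX^4<\infty$. So (10) gives, uniformly in $u$,

$$n\big(1-|m(z)|^2/m(x)^2\big)=\big(1+O(Rn^{-1/8})\big)\Psi(u)+O(e^{4R}n^{-1/2}).$$

Treating separately the cases $\Psi(u)\le\log^2n$ and $\Psi(u)>\log^2n$, we deduce

$$e^{-x^2}|M(z)|^2=(1+o(1))|f(u/\sqrt n)|^{2n}+O(e^{-c\log^2n}).$$

For $|u|>R$ we have $e^{-x^2/2}|e^{z^2/2}|\le e^{-R^2/2}$. For $R<|u|\le\delta\sqrt n$ we have $|f(u/\sqrt n)|^{2n}\le e^{-cR^2}$. For $|u|>\delta\sqrt n$ we have $|z|\sim|u|$. Altogether, uniformly in $|x|\le2R$,

$$2\pi e^{-x^2}I(x)=\frac{\kappa^2\tau^2}{k!^2}\int|z|^{2k-2}e^{-u^2}du+(1+o(1))Q_n+o(\tau^2)e^{4|x|}.$$

Since $\int_{\mathbb C}|z|^{2k-2}e^{-|z|^2}dx\,du=\pi(k-1)!$, it follows that

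$$I(x)\le CK_ne^{x^2+4|x|},\qquad2\int_{-R}^RI(x)e^{-2x^2}dx\sim K_n.\tag{17}$$

*The weighted norm.* The last expression in (17) equals

$$\int\frac{g(y)^2}{\varphi(y)}\,\mathbb P(|y+Z|\le2R)\,dy.$$

The part $|y|>R$ contributes at most $2e^{-2R}\int_{-R}^R(I(x+1)+I(x-1))e^{-2x^2}dx=o(K_n)$. Hence

$$\int_{-R}^Rg^2/\varphi\;dy\sim K_n.\tag{18}$$

*A pointwise bound.* Let $|y|\le R$ and $b=|g(y)|/\varphi(y)$. Taking $x=y$ in (17) gives $\int_{y-1}^{y+1}g^2\le Ce^{6R}n^{-1/2}\varphi(y)^2$. On this interval $\varphi\le e^R\varphi(y)$. Since $F$ is monotone, $|g|\ge b\varphi(y)/2$ on a subinterval of length $1\wedge(be^{-R}/2)$. Comparing the two bounds gives $b\le n^{-1/7}$.

*Conclusion.* Use the quantile coupling $Y=F^{-1}(\Phi(Z))$, which is optimal, and let $T=\Phi^{-1}\circ F$. Then $\{Y\le y\}=\{Z\le T(y)\}$. Writing $(Y-Z)^2$ as the integral of $2|Z-y|$ over the points $y$ between $Y$ and $Z$, we obtain

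$$\mathbb E(Y-Z)^2=\int_{\mathbb R}\int_y^{T(y)}2(s-y)\varphi(s)\,ds\,dy.$$

The part $|y|>R$ is at most $\mathbb E[(Y-Z)^21_{|Y|\vee|Z|>R}]$, which is $O(e^{-cR^2})$ by (9). For $|y|\le R$ we have $\int_y^{T(y)}\varphi=g(y)$, so the pointwise bound forces $|T(y)-y|\le2n^{-1/7}$. On that range $\varphi(s)\sim\varphi(y)$ uniformly. The inner integral is then $(1+o(1))g(y)^2/\varphi(y)$, and (18) concludes. □

### 6.5 Proof of Proposition 6

For each $O$, the vector $OV$ is a lattice lift of $X$, with lattice $O\Gamma$. Let $\theta$ be the corresponding quantity of Lemma 7. As $k-2\ge j-1>D/d$, Theorem 3 gives $W_p(\nu_n^O,\gamma)/\theta\to1$ for each $O$. It is therefore enough to find the limit law of $\theta/h$, where $h=|\Gamma|^{1/d}n^{-D/2d}$.

Consider the lattices $\mathcal L_n=n^{-1/2}\operatorname{diag}(h^{-1}I_d,I_\ell)\,O\Gamma$, of covolume one. Translates of an $SO(D)$-orbit by elements tending to infinity in $SL_D(\mathbb R)$ equidistribute in the space of such lattices [12, Theorem 1.2]. So $\mathcal L_n\to\mathcal L$ in law.

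Let $F^{\lambda,s}(\mathcal L)$ be the distance $W_p$ between the law of $(0,\sqrt s\,G)$ and Haar measure on $\mathbb R^D/\mathcal L$, for the norm $(|y'|^2+\lambda^2|y''|^2)^{1/2}$. Then $\theta/h=F^{1/h,1}(\mathcal L_n)$. We use three properties.

- For fixed $\lambda$ and $s$, the function $F^{\lambda,s}$ is continuous. Indeed, nearby tori are identified by linear maps close to the identity.
- As $\lambda\to\infty$, it increases to a limit $F^{\infty,s}$, and $F^{\infty,1}=\mathcal F_p$. Indeed $F^{\lambda,1}\le\mathcal F_p$. Conversely, if the costs stay bounded, the optimal displacements are tight and their second component tends to zero.
- The variable $F^{\infty,s}(\mathcal L)$ has the law of $s^{-\ell/2d}\mathcal F_p(\mathcal L)$. This follows from invariance under $\operatorname{diag}(s^{\ell/2d}I_d,s^{-1/2}I_\ell)$.

For large $n$ we have $\theta/h\ge F^{\lambda,1}(\mathcal L_n)$. Letting $n\to\infty$ and then $\lambda\to\infty$ gives

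$$\liminf_n\mathbb P(\theta/h>x)\ge\mathbb P(\mathcal F_p(\mathcal L)>x).\tag{19}$$

For the converse, fix $\sigma\in(0,1)$, and let $s=1-\sigma^2$ and $F=F^{\lambda,s}(\mathcal L_n)$. Given $O$, let $(U,H)$ be an optimal displacement. Thus $(U,\sqrt s\,G+H)$ is uniform modulo $\mathcal L_n$, with $\|U\|_p\le F$ and $\|H\|_1\le F/\lambda$.

Take $Z$ independent in $\mathbb R^D$. The vector $(U,\sqrt s\,G)+\sigma Z$ differs by $(U+\sigma Z',0)$ from a copy of $(0,G)$. Its Fourier coefficient at $u\in\mathcal L_n^*\setminus\{0\}$ is at most $|u''|F\lambda^{-1}e^{-\sigma^2|u|^2/2}$ in modulus. We apply (2), in which the dual norm is now $|u|_*=(|u'|^2+h^2|u''|^2)^{1/2}$. This gives

$$\frac\theta h\le F+C\sigma+\frac{CF}\lambda\Sigma_n,\qquad\Sigma_n=\sum_{u\in\mathcal L_n^*\setminus\{0\}}\frac{(1+|u''|)e^{-\sigma^2|u|^2/2}}{|u|_*},\tag{20}$$

with $C$ depending only on $p$ and $D$.

Let us show that $\Sigma_n$ is tight. Put $\beta=h\sqrt n$, so that $\beta^d=|\Gamma|n^{-\ell/2}$. The dual vectors are $u=(\beta(Ow)',\sqrt n(Ow)'')$ with $w\in\Gamma^*$. They satisfy

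$$|u|\ge|u|_*=\beta|w|,\qquad\mathbb P(|u''|\le t)\le C\Big(\frac t{\sqrt n|w|}\Big)^\ell.$$

By subadditivity of the square root,

$$\mathbb E\Sigma_n^{1/2}\le C_\sigma\beta^D\sum_{w\in\Gamma^*\setminus\{0\}}(\beta|w|)^{-\ell-1/2}e^{-\sigma^2\beta^2|w|^2/8}.$$

These Riemann sums are bounded, because $\ell+1/2<D$.

In (20), we let $n\to\infty$, then $\lambda\to\infty$, then $\sigma\to0$. With the three properties above, this gives $\limsup_n\mathbb P(\theta/h>x)\le\mathbb P(\mathcal F_p(\mathcal L)\ge x)$. Together with (19), it proves convergence in law in $[0,\infty]$.

Moving $(0,G)$ to $(Z',G)$ and applying (2) gives $\theta/h\le C+C\Sigma_n$, so the limit is almost surely finite. Finally, $\mathcal F_p(\mathcal L)\ge e^{-|u''|^2/2}/|u|$ for every nonzero $u\in\mathcal L^*$. The limit is therefore positive. It is also unbounded, since $\mathcal L^*$ has a vector shorter than any given length with positive probability. □
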